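# Sample Complexity of Non-Convex Stationarity in Polynomial Dimension with Unlimited Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variance-reduced methods find an $\epsilon$-stationary point of the population risk of a smooth Lipschitz loss from $O(\epsilon^{-3})$ samples, in any dimension. The known matching lower bounds count gradient queries. They leave open whether a learner that stores its samples and computes without limit can approach the parametric rate $\epsilon^{-2}$, perhaps at a mild cost in the dimension $d$. We prove that it cannot. Every learner needs $\Omega(\epsilon^{-3}/\log^9(1/\epsilon))$ samples, already when $d$ is polynomial in $1/\epsilon$. This determines the minimax sample complexity up to logarithms and excludes every guarantee of the form $d^{o(1)}\epsilon^{-3+a}$ with $a>0$. Polynomial dimension is also necessary for such a lower bound. The main tool is a fingerprinting inequality that holds for every realization of the data, obtained from a prior with infinite mean.

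**Index Terms**—Non-convex learning, stationary points, sample reuse, minimax lower bounds.

## I. Introduction

### A. Background

The standard guarantee in non-convex learning is a parameter at which the population gradient has norm at most $\epsilon$. Stochastic gradient descent finds one from $O(\epsilon^{-4})$ samples [1]. When each loss is smooth, SPIDER needs only $O(\epsilon^{-3})$ [2]. Both methods discard a sample almost immediately after drawing it.

When data cost more than computation, it is natural to keep every sample and reuse it. Estimating one gradient takes only $O(\epsilon^{-2})$ samples. For convex losses, that many also suffice, up to logarithms, to find a stationary point [4]. The open question is whether reuse can close the gap between $\epsilon^{-2}$ and $\epsilon^{-3}$ without convexity. Arora et al. [5] observe that no sample lower bound is known beyond the convex one. The recent work [6] also leaves the optimality of $\epsilon^{-3}$ under adaptive reuse open.

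The dimension of a hard instance matters here. A lower bound in exponential dimension would still allow $\epsilon^{-2}\operatorname{polylog}(d)$ samples, which is essentially the parametric rate for any model of polynomial size. The same issue arose for empirical risk minimization in convex learning, where the exponential-dimensional example of [9] was strengthened by Feldman [10]. We therefore seek a lower bound in polynomial dimension.

### B. Related Works

*Complexity of Finding Stationary Points:* Arjevani et al. [3] prove that $\Omega(\epsilon^{-3})$ stochastic gradient queries are necessary under mean-square smoothness. Their instance hides a rotation that a fully revealed sample function would expose, so it gives no sample lower bound. Chen et al. [7] allow samples to be revisited but count derivative evaluations. Foster et al. [4] formalize the *global oracle*, which reveals each sampled function in full. The best previous lower bound in that model is $\Omega(\epsilon^{-2})$ [4], [5]. Uniform convergence of gradients gives dimension-free $\epsilon^{-2}$ rates for structured losses, such as generalized linear models [8].

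*Adaptive Data Analysis and Hard Landscapes:* The idea of identifying samples from a learner's answers and then making them useless comes from interactive fingerprinting [11], [12]. Those attacks use an analyst who knows the population. Our loss must instead be public, as in the settings without an informational advantage studied in [13], [14]. Our prior uses the infinite-mean effect behind the two-envelope paradox [15]. Placing a descending channel in a landscape that slopes toward its entrance follows [16], [17]. Our embedding combines Fourier features [18] with the multiscale idea of [19].

### C. Contributions

- **Near-optimal lower bound in polynomial dimension:** We construct a fixed loss, smooth and Lipschitz for every example, for which every learner needs $\widetilde\Omega(\epsilon^{-3})$ samples in dimension $\epsilon^{-O(1)}$. No restriction is placed on computation or on access to the samples.
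- **Fingerprinting that survives selection:** An unrestricted learner can search exponentially many locations for atypical data. Our fingerprinting inequality holds at all of them. This allows all rounds of the construction to have the same polynomial size.

Section II formulates the problem. Section III constructs the hard instance, and Section IV proves the lower bound. Section V concludes, and the supporting proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

Let $f(x;z)$ be a known loss with $x\in\mathbb R^d$, and let $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ for an unknown distribution $\mathcal D$. A *learner* is any randomized measurable map from $n$ independent examples to a point $\hat x$. It succeeds if $\|\nabla F(\hat x)\|\le\epsilon$.

**Assumption 1** *(Problem structure)*

1. For every $z$, the function $f(\cdot;z)$ is $L_0$-Lipschitz and has an $L_1$-Lipschitz gradient.
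2. $F(0)-\inf F\le\Delta$.

Let $n^*(\epsilon,d)$ be the least $n$ for which every loss satisfying 1) has a learner that succeeds with probability at least $1/2$ under every $\mathcal D$ satisfying 2). Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### B. Upper Bounds

For $\epsilon\le L_0$, the guarantee of SPIDER [2], as stated in [3], and Markov's inequality give

$$n^*(\epsilon,d)\le C\left(\Delta L_1L_0\epsilon^{-3}+L_0^2\epsilon^{-2}\right).\tag{1}$$

A standard covering argument also gives

$$n^*(\epsilon,d)\le CL_0^2\,d\,\epsilon^{-2}\log(2+\Delta L_1/\epsilon^2).\tag{2}$$

To see (2), note that gradient flow from $0$ reaches an $\epsilon/4$-stationary point within distance $4\Delta/\epsilon$. Take an $\epsilon/(4L_1)$-net of that ball. By the bounded-differences inequality, the sample size in (2) estimates every gradient on the net to within $\epsilon/4$. The net point with the smallest empirical gradient is then $\epsilon$-stationary.

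## III. Framework of the Hard Instance

The instance has $T$ rounds. In each round, the learner must estimate $b$ hidden scales and then report the population mean of a statistic that we call the *tag*. An example whose own tag disagrees with the report is uninformative about the parameters needed in later rounds. Fresh examples agree with the report, but every accurately completed round disqualifies many of the learner's examples.

Fix a sufficiently small $\rho>0$ and an integer $400\le T\le1/\rho$. Table I lists the other parameters. The constant $C_B$ is fixed in Appendix A.

**Table I: Parameters of the construction**

| Symbol | Value | Meaning |
|---|---|---|
| $\Lambda$ | $\log(1/\rho)$ | Logarithmic factor |
| $\kappa$ | $\rho^2$ | Shape of the gamma observations |
| $M$ | Power of two in $[\rho^{-6},2\rho^{-6})$ | Clipping level |
| $b$ | $\lceil\rho^{-50}\rceil$ | Coordinates per round |
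| $R$ | $b^2$ | Range of the log-scales |
| $B$ | $b^{C_B}$ | Magnification per step |
| $\eta$ | $10^{-4}$ | Error budget |

Let $\varphi(A)=A/(1+A/M)$ for $A\ge0$. Fix smooth cutoffs $\zeta,\chi:\mathbb R\to[0,1]$. The function $\zeta$ equals one on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. The function $\chi$ equals one on $[-2,2]$ and vanishes outside $(-3,3)$.

### A. Variables and Tables

Each round consists of $S=\Theta(\Lambda^2)$ steps, specified by Algorithm 1. Number all steps by $j=1,\dots,J$, where $J=TS$. Step $j$ has a variable $y_j$, which lies in $\mathbb R^b$ for a *filter step* and in $\mathbb R$ for a *report step*. Set

$$u=(B^{-j}y_j)_{j\le J}\in\mathbb R^N,\qquad \mathcal U=\{u:\max_j\|y_j\|\le2\},\qquad \mathcal U^+=\{u:\max_j\|y_j\|\le3\}.$$

Here $N\le bJ$. We write $\bar u=(B^{-j}\bar y_j)_j$ for the projection of $u$ onto $\mathcal U$.

Let $j_k$ be the first step of round $k$. Let $\mathcal P_k$ be the grid of mesh $\delta_k=B^{1/2-j_k}$, with coordinates in $[-1,1]$, in the space of the first $j_k-1$ blocks of $u$. For $p\in\mathcal P_k$, define

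$$\pi_p(u)=\prod_i\psi\Big(\frac{u_i-p_i}{\delta_k}\Big),\qquad \psi(s)=e^{-1/(1-s^2)}\mathbf 1\{|s|<1\}.$$

For $k=1$, the grid is a single point of weight one. At most $2^N$ weights are nonzero at any $u$. On $\mathcal U^+$, their sum lies in $[e^{-2N},1]$.

An example $z$ consists of nonnegative entries $Z_{k,p,a}$ and $Z'_{k,p,a}$, for $k\le T$, $p\in\mathcal P_k$ and $a\le b$. The entries with given $(k,p)$ form a *row*. Within round $k$, write

$$Z_a(u)=\sum_p\pi_p(u)\min\{Z_{k,p,a},e^R\},\tag{3}$$

and define $Z'_a(u)$ in the same way.

### B. The Query Module

Algorithm 1 defines two signals $G_j(u;z)$ and $G'_j(u;z)$ for each step. The variable $y_j$ is meant to estimate their mean. The while loop is a coordinatewise binary search for the scale of $Z_a$, and FILTER removes coordinates that are too large.

**Algorithm 1: Signals of round $k$**

1. Set $v_a=1$ for all $a$, and set $\sigma=R/4$.
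2. While $\sigma\ge6$, set $w\leftarrow\text{FILTER}(v)$, then $v_a\leftarrow v_ae^{\sigma(2w_a-1)}$, then $\sigma\leftarrow0.8\sigma$.
3. Set $v\leftarrow e^{-24}v$ and $w\leftarrow\text{FILTER}(v)$. Define the tag
$$h_k=\frac1{2b}\sum_a w_a^2\big[\varphi(v_aZ_a)+\varphi(v_aZ'_a)\big].$$
4. Set $\tau=0$. For $\nu=M,M/2,\dots$, ending with the first value at most $\rho^2$, open a new report step $j$ and set
$$G_j=G'_j=(h_k-\tau)/\nu,\qquad \tau\leftarrow\tau+\nu y_j.$$

*Procedure* $\text{FILTER}(v)$: Set $w_a=1$ for all $a$. For $\nu=M,M/2,\dots,16$, open a new filter step $j$ and set
$$G_{j,a}=\frac{w_a\varphi(v_aZ_a)}{\nu\sqrt b},\qquad G'_{j,a}=\frac{w_a\varphi(v_aZ'_a)}{\nu\sqrt b},\qquad w_a\leftarrow w_a\zeta(\sqrt b\,y_{j,a}).$$
Return $w$.

The quantities $v,w,\tau$ depend on $u$ but not on $z$. The signals of step $j$ depend on $u$ only through $y_1,\dots,y_{j-1}$. For a report step, define the *residual* $r_j=y_j-G_j$.

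### C. Sampling and Erasure

The unknown parameter is a positive array $\theta=(\theta_{k,p,a})$. To sample from $\mathcal D_\theta$, first draw independent gamma variables $Z^\circ_{k,p,a}$ and $Z'^\circ_{k,p,a}$ with shape $\kappa$ and mean $\theta_{k,p,a}$. Then process $k=1,\dots,T$ in order. Keep row $(k,p)$ if

$$|r_j(p;z)|\le\tfrac12\quad\text{for every report step }j<j_k,\tag{4}$$

and otherwise replace it by zeros. Condition (4) involves only earlier rounds of $z$, so this is well defined.

A superscript $\circ$ denotes a quantity computed without erasure and without the truncation in (3). Define

$$V_j(u)=\mathbb E G_j^\circ,\qquad \mu_a=\mathbb E\varphi(v_aZ_a^\circ),\qquad \bar h_k=\mathbb E h_k^\circ=\frac1b\sum_aw_a^2\mu_a.$$

Under our prior, the variables $1/\theta_{k,p,a}$ are independent and gamma distributed with shape $1/2$ and rate one. Call $\theta$ *regular* if all its entries lie in $[e^{-R/2},e^{R/2}]$. There are $\exp(O(bJ^2\Lambda))\le e^{R/8}$ entries, and each violates this condition with probability at most $Ce^{-R/4}$. Thus $\theta$ is regular with probability at least $1-\rho$.

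### D. The Loss Module

Let $c_j=\rho$ for filter steps and $c_j=1$ for report steps. Define the penalty of step $j$ by

$$X_j=c_j\Gamma_j\langle y_j-G_j,\;y_j-G'_j\rangle,\tag{5}$$

where

$$\Gamma_j=\chi(\langle G_j,G'_j\rangle)\;\chi\Big(\frac{\kappa(\|G_j\|^2+\|G'_j\|^2)}{200}\Big)\prod_{\text{report steps }l<j}\zeta(r_l).$$

**Definition 1** *(Cheap point)* A point $u\in\mathcal U^+$ is *cheap* if $\mathbb E_{z\sim\mathcal D_\theta}\tanh\big(\sum_jX_j(u;z)\big)<\eta\rho T$.

We now add a time variable $t$. The loss will drift downward in $t$ while the penalties are switched on one at a time. It then removes all penalties and repays the drift. Only cheap points can stop descending during this repayment.

Let $\mathsf s$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Set $\ell=C\log B$ with $C$ sufficiently large, and put

$$\Pi=2\ell(J+1),\qquad \gamma=\frac{\eta\rho T}{6\Pi}=\Theta(\rho/\Lambda^3).$$

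Choose a smooth nondecreasing $\alpha$ that equals zero on $(-\infty,0]$ and one on $[\ell,\infty)$, with

$$\alpha'\le\alpha+\rho^2,\qquad|\alpha''|\le C.\tag{6}$$

A logistic curve centered at $\ell/2$, smoothly cut off at both ends, has these properties. With $\beta(t)=\mathsf s(t/\Pi-1)$, define for $0\le t\le3\Pi$

$$g(t,u;z)=-2\gamma\big(t-3\Pi\beta(t)\big)+(1-\beta(t))\tanh\Big(\sum_j\alpha(t-2j\ell)X_j(u;z)\Big).\tag{7}$$

Distances in $u$ at time $t$ will be magnified by a factor $\lambda(t)$, where

$$\log_B\lambda(t)=\sum_{j=0}^J\mathsf s(t/\ell-2j-1)\ \text{ on }[0,2\Pi],\qquad \lambda(t)=\lambda(3\Pi-t)\ \text{ on }[2\Pi,3\Pi].$$

Both $g$ and $\lambda$ extend smoothly with period $3\Pi$. While $X_j$ is being switched on, $\lambda=B^j$. Moreover, $\lambda=1$ on $[-\ell,\ell]$, and the first three derivatives of $\log\lambda$ are at most one in absolute value. We consider $g$ on

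$$\mathcal N=\{(t,u):\lambda(t)\|u-\bar u\|<1\},$$

and write $\bar g=\mathbb E_zg$. Lemma 7 will turn $g$ into a Euclidean loss.

### E. Key Differences from Closely Related Works

Table II compares our result with earlier lower bounds. Two features keep our dimension polynomial. First, under the prior, the posterior mean of a scale exceeds its empirical mean for every data set, so searching among rows cannot remove this bias. Second, later rounds are indexed by the learner's reports. An example's own tag affects later tables only through erasure, so its small fluctuations are not amplified from round to round.

**Table II: Lower bounds for finding stationary points**

| Work | Resource counted | Access to a sample | Bound |
|---|---|---|---|
| [4], [5] | Samples | Entire function | $\Omega(\epsilon^{-2})$ |
| [3] | Queries | Local gradients | $\Omega(\epsilon^{-3})$ |
| [7] | Derivative evaluations | Local, reusable | $\widetilde\Omega(\epsilon^{-3})$ |
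| Theorem 1 | Samples | Entire function | $\widetilde\Omega(\epsilon^{-3})$ for $d=\epsilon^{-O(1)}$ |

## IV. Lower Bound Analysis

We first study a single example. We then show that finding a cheap point requires many examples, and that every stationary point yields a cheap point.

### A. Regularity and Concentration

**Lemma 1** *(Regularity of the penalties)* Let $u\in\mathcal U^+$.

1. For every $z$ and $m=0,1,2$, we have $\|D_u^mX_j\|\le CB^{jm}$. The gradient of $X_j$ with respect to the blocks before $j$ has norm at most $C\rho^5B^j$.
2. Suppose $p\in\mathcal P_k$ and $\pi_p(u)>0$. If every residual at $u$ before round $k$ has absolute value at most $1/4$, then row $(k,p)$ is kept. If one has absolute value above $3/4$, the row is erased.

The proof is in Appendix A.

**Lemma 2** *(Clipped means)* Let $A\ge0$ satisfy $\mathbb EA=q$ and $\mathbb EA^2\le4q^2/\kappa$, and put $\mu=\mathbb E\varphi(A)$. Then

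$$\frac{\min\{q,\kappa M\}}5\le\mu\le q,\qquad \mathbb E\varphi(A)^2\le\frac{100\mu^2}{\kappa},\qquad \min\{q,2M\}\le\mu+\frac{50\mu^2}{\kappa^2M}.$$

*Proof:* Cauchy–Schwarz gives $q^2\le\mu\,\mathbb E[A(1+A/M)]$, so $q\le\mu(1+4q/(\kappa M))$. Together with $\varphi(A)\le A$, this proves the first claim. If $q\le\kappa M$, then $q\le5\mu$. Hence $\mathbb EA^2\le100\mu^2/\kappa$ and $q\le\mu+20\mu^2/(\kappa M)$. Otherwise $M\le5\mu/\kappa$. Hence $\mathbb E\varphi(A)^2\le M\mu\le5\mu^2/\kappa$ and $2M\le50\mu^2/(\kappa^2M)$. ∎

A gamma variable with shape $\kappa$ and mean one has second moment at most $2/\kappa$. By Minkowski's inequality, Lemma 2 therefore applies to $A=v_aZ_a^\circ$, whose mean is $q_a=v_a\sum_p\pi_p\theta_{k,p,a}$.

**Lemma 3** *(Behavior of a fresh example)* Fix a regular $\theta$ and $u\in\mathcal U^+$. With probability at least $1-\rho^5$, an example is *typical*, meaning that the following statements hold for all $j$.

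1. For $e\in\{y_j,\bar y_j,V_j\}$, both $|\langle G_j^\circ-V_j,e\rangle|$ and $|\langle G_j'^\circ-V_j,e\rangle|$ are at most $\rho^3$. For report steps, also $|G_j^\circ-V_j|\le\rho^3$.
2. If all earlier residuals have absolute value at most $1/4$, then $(G_j,G'_j)=(G_j^\circ,G_j'^\circ)$.
3. $X_j=c_j\Gamma_j\|y_j-V_j\|^2+O(\rho^3)$, and $\Gamma_j>0$ implies $\|V_j\|\le2$.
4. If $\|V_j\|\le1$ and all earlier residuals have absolute value at most $1/8$, then $\Gamma_j=1$.

**Lemma 4** *(Accuracy of cheap points)* Let $\theta$ be regular and $u$ cheap.

1. Every report step satisfies $|y_j-V_j|\le1/16$. Every residual of a typical example has absolute value at most $1/8$.
2. At least $T/2$ rounds are *accurate*, meaning that their final $v,w$ satisfy
$$\bar h_k\ge c,\qquad \frac1b\sum_aw_a^2\mu_a^2\le64.\tag{8}$$

Both lemmas are proved in Appendix B.

### B. Sample Cost of a Cheap Point

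**Lemma 5** *(Sample cost)* Draw $\theta$ from the prior. Let $u\in\mathcal U^+$ be any randomized function of $n\le T/(20\kappa)$ independent examples from $\mathcal D_\theta$. The probability that $\theta$ is regular and $u$ is cheap is at most $\rho$.

*Proof:* We may take $n=\lfloor T/(20\kappa)\rfloor$, so $10/\kappa\le n\le\rho^{-3}$. For the analysis, draw $n$ further examples that the learner does not see. Let $\mathcal F$ be generated by all $2n$ examples and the learner's randomness. Let $\mathcal A_k$ index those examples whose residuals at $u$ before round $k$ all have absolute value at most $3/4$. These sets are $\mathcal F$-measurable and decrease with $k$.

*Step 1 (Posterior).* Whether a row is kept depends only on earlier observed entries. The likelihood is therefore the product of the gamma densities of the kept entries. Given $\mathcal F$, the entries of $\theta$ are independent, and

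$$\theta_{k,p,a}\ \overset{\mathrm{law}}=\ \frac{1+\kappa S_{p,a}}{Y_{1/2+2\kappa m_p}}.\tag{9}$$

Here $m_p$ is the number of examples that keep row $(k,p)$, and $S_{p,a}$ is the sum of their $2m_p$ entries in coordinate $a$. The variable $Y_s$ is gamma distributed with shape $s$ and rate one.

*Step 2 (Fingerprinting inequality).* Fix a round with $m=|\mathcal A_k|\ge n$, and put $\delta=1/(4\kappa m)$. By Lemma 1, $m_p\le m$ whenever $\pi_p(u)>0$. For such $p$, the variable in (9) stochastically dominates

$$\theta'_{p,a}=\kappa S_{p,a}/Y_{1/2+2\kappa m}.$$

Recall that $\mathbb EY_s^{-1}=1/(s-1)$ and $\mathbb EY_s^{-2}=1/((s-1)(s-2))$. Thus $\theta'_{p,a}$ has mean $S_{p,a}/(2m(1-\delta))$, and its second moment is at most twice its squared mean.

Let $\xi_p$ be independent gamma variables with shape $\kappa$ and mean one. Then $A=v_a\sum_p\pi_p\theta'_{p,a}\xi_p$ has mean

$$\hat q_a=\frac{v_a\sum_p\pi_pS_{p,a}}{2m(1-\delta)}$$

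and second moment at most $4\hat q_a^2/\kappa$. Stochastic domination gives $\mathbb E\varphi(A)\le\mathbb E[\mu_a\mid\mathcal F]$. Since $\kappa^2M\ge\rho^{-2}$, Lemma 2 and Jensen's inequality yield

$$\min\{\hat q_a,2M\}\le\mathbb E[\mu_a+50\rho^2\mu_a^2\mid\mathcal F].$$

By concavity, the average of the $2m$ clipped values that $\mathcal A_k$ contributes in coordinate $a$ is at most

$$\varphi((1-\delta)\hat q_a)\le(1-\delta)\min\{\hat q_a,2M\}.$$

Multiplying by $mw_a^2/b$ and summing over $a$ gives

$$\sum_{i\in\mathcal A_k}h_k(u;z_i)\le\Big(m-\frac1{4\kappa}\Big)\mathbb E[H_k\mid\mathcal F],\qquad H_k=\frac1b\sum_aw_a^2(\mu_a+50\rho^2\mu_a^2).\tag{10}$$

This holds for every realization with $m\ge n$, however $u$ was selected.

*Step 3 (Exceptional events).* Given $\mathcal F$, the terms of $H_k$ are independent and bounded by $CM^2$. By Chebyshev's inequality, $\mathbb E[H_k\mid\mathcal F]\le H_k+\rho^2$ for all $k$, except with probability $CTM^4/(b\rho^4)\le\rho^2$.

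Given $\theta$, the unseen examples are independent of $u$. For regular $\theta$, they are all typical at $u$, except with probability $n\rho^5\le\rho^2$. Exclude both exceptional events, and suppose that $\theta$ is regular and $u$ is cheap.

*Step 4 (Counting).* By Lemma 4, every unseen example belongs to every $\mathcal A_k$. Hence $|\mathcal A_k|\ge n$ for $k\le T+1$. In an accurate round, (8) gives $\mathbb E[H_k\mid\mathcal F]\le\bar h_k+C\rho^2$.

The last report step of that round has $\nu\le\rho^2$. Therefore each $i\in\mathcal A_{k+1}$ satisfies

$$|h_k(u;z_i)-\bar h_k|\le\nu\big(\tfrac34+\tfrac1{16}\big)\le\rho^2.$$

Tags are nonnegative, $\bar h_k\ge c$, and $m\le2\rho^{-3}$. Thus (10) implies

$$|\mathcal A_{k+1}|\le\Big(m-\frac1{4\kappa}\Big)(1+C\rho^2)\le m-\frac1{5\kappa}.$$

The accurate rounds remove at least $T/(10\kappa)>n$ examples in total. This contradicts $|\mathcal A_1|=2n$ and $|\mathcal A_{T+1}|\ge n$. ∎

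### C. From Stationary Points to Cheap Points

**Definition 2** *(Descent point)* A point $(t,u)\in\mathcal N$ is a *descent point* of $\bar g$ if some $u^*\in\mathcal U$ satisfies

$$\lambda(t)\|u^*-u\|\le6,\qquad \partial_t\bar g+\langle\nabla_u\bar g,u^*-u\rangle\le-\gamma.$$

**Lemma 6** *(Descent away from cheap points)* For every $z$, on $\mathcal N$,

$$\|\partial_t^iD_u^mg\|\le C\lambda(t)^m\qquad(i+m\le2).\tag{11}$$

If $\theta$ is regular, then $\bar g\ge-\rho T$. Moreover, every $(t,u)\in\mathcal N$ either is a descent point or has $u$ cheap.

**Lemma 7** *(Euclidean realization)* There exist a dimension $d_0\le\rho^{-160}$, a set $\mathcal T\subset\mathbb R^{d_0}$, a continuous map $\operatorname{dec}:\mathcal T\to\mathcal N$, and a loss

$$\tilde f(x;z)=A_0(x)+A_1(x)\,g(\operatorname{dec}(x);z),$$

all independent of $\theta$, with the following properties.

1. $A_0\ge0$, $0\le A_1\le1$, and $A_1=0$ outside $\mathcal T$. Also, $\tilde f(0;z)=0$.
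2. For a universal $C_*\ge1$, every $\tilde f(\cdot;z)$ is $C_*$-Lipschitz with a $C_*$-Lipschitz gradient.
3. If $\tilde F=\mathbb E_z\tilde f$ satisfies $\|\nabla\tilde F(x)\|\le c\gamma$, then $x\in\mathcal T$ and $\operatorname{dec}(x)$ is not a descent point.

These lemmas are proved in Appendices C and D.

### D. The Main Theorem

**Theorem 1** *(Sample lower bound in polynomial dimension)* Let $r=\min\{1,\Delta L_1/L_0^2\}$. Suppose that $\epsilon\le L_0/3$ and $(\epsilon/L_0)\log^3(L_0/\epsilon)\le cr$. Then, for every $d\ge(L_0/\epsilon)^{160}$,

$$n^*(\epsilon,d)\ \ge\ \frac{c\,L_0\min\{\Delta L_1,L_0^2\}}{\epsilon^3\log^9(L_0/\epsilon)}.$$

For $\Delta L_1\le L_0^2$, this matches (1) in all parameters, up to the logarithmic factor.

*Proof:* Take $\rho=C'(\epsilon/L_0)\log^3(L_0/\epsilon)$ for a large constant $C'$, and take $T=\lfloor r/\rho\rfloor$. The hypothesis makes $\rho$ sufficiently small and gives $400\le T\le1/\rho$. Also $d_0\le d$, and we pad the loss with unused coordinates. Define

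$$f(x;z)=\frac{L_0^2}{C_*L_1}\,\tilde f\Big(\frac{L_1}{L_0}x;z\Big).$$

Lemma 7 gives Assumption 1-1). For regular $\theta$, Lemmas 6 and 7 give $F(0)-\inf F\le L_0^2\rho T/L_1\le\Delta$.

Suppose that $\|\nabla F(\hat x)\|\le\epsilon$. At the rescaled point, $\|\nabla\tilde F\|\le C_*\epsilon/L_0\le c\gamma$, by the choice of $C'$. By Lemmas 6 and 7, decoding this point produces a cheap $u$.

Lemma 5 now shows that a learner with $n\le T/(20\rho^2)$ examples has success probability at most $\rho/(1-\rho)<1/2$, averaged over regular $\theta$. It therefore fails the requirement for some regular $\theta$. Substituting $T$ and $\rho$ proves the bound. ∎

**Remark 1** *(The role of dimension)* Let $L_0=L_1=\Delta=1$. If $O(d^p\epsilon^{-q})$ samples always suffice, Theorem 1 forces $160p+q\ge3$. In particular, no subpolynomial factor in $d$ can buy a better exponent of $\epsilon$. Conversely, (2) gives $\widetilde O(\epsilon^{-3+a})$ samples when $d\le\epsilon^{-1+a}$. The dimension at which the $\epsilon^{-3}$ rate sets in is therefore $\epsilon^{-\Theta(1)}$.

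## V. Conclusion

For smooth Lipschitz losses, the minimax sample complexity of population stationarity is $\widetilde\Theta(\epsilon^{-3})$, already in polynomial dimension. Unlimited reuse and computation improve on variance reduction by at most logarithmic factors in the worst case.

We have not optimized the exponents $160$ and $9$. The exact dependence on intermediate dimensions and the regime $\Delta L_1\gg L_0^2$ are not determined here. Each example in our construction has exponentially many entries, so the theorem does not address losses whose examples have short descriptions.

## Appendix A: Proof of Lemma 1

Fix a step $j$ in round $k$. Write $E=b^CB^{j-1/2}$, where $C$ may increase during the proof but does not depend on $C_B$. Let $m\in\{1,2\}$.

Direct differentiation gives $|\psi^{(m)}|\le C\psi\log^{2m}(1/\psi)$. Since $1/\delta_k\le B^{j-1/2}$ and $N\le R=b^2$,

$$\|D^m\pi_p\|\le(CN/\delta_k)^m\pi_p\log^{2m}(1/\pi_p)\le E^m(\pi_p+e^{-4R}).$$

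At most $2^N\le e^R$ weights are nonzero, and entries are truncated at $e^R$. Hence $\|D^mZ_a\|\le E^m(Z_a+e^{-2R})$.

The current $w_a$, $\log v_a$ and $\tau$ depend only on $y_1,\dots,y_{j-1}$. Their first two derivatives in these variables are at most $b^C$. Also $v_a\le e^{2R}$, because the values of $\sigma$ sum to at most $5R/4$. Thus $A=v_aZ_a$ satisfies $\|D^mA\|\le E^m(A+1)$. Since $(1+A)^m|\varphi^{(m)}(A)|\le2M$, we obtain, on all of $\mathbb R^N$,

$$\|D^mG_j\|,\ \|D^mG'_j\|\le E^m.\tag{12}$$

The penalty $X_j$ is a quadratic polynomial in $y_j$ with coefficients

$$c_j\Gamma_j,\qquad -c_j\Gamma_j(G_j+G'_j),\qquad c_j\Gamma_j\langle G_j,G'_j\rangle.$$

These are bounded by $C$. Indeed, $\Gamma_j>0$ implies $|\langle G_j,G'_j\rangle|\le3$ and $\|G_j\|,\|G'_j\|\le C/\rho$, and in a report step it implies $G_j^2\le3$.

The coefficients depend only on earlier blocks. On $\mathcal U^+$ the signals are at most $b^C$, so (12) bounds the $m$-th derivatives of the coefficients by $E^m$. Choose $C_B$ so that $E\le\rho^5B^j$ and $B\ge64N$. This proves part 1).

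For a report step $l<j_k$, (12) gives $\|Dr_l\|\le2B^{j_k-1}$. If $\pi_p(u)>0$, then

$$|r_l(u;z)-r_l(p;z)|\le2B^{j_k-1}\sqrt N\,\delta_k=2\sqrt{N/B}\le\tfrac14.$$

Part 2) follows from (4). ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* By Markov's inequality and a union bound, no entry exceeds $e^R$, except with probability $2e^{R/8-R/2}$. On this event, part 2) follows from Lemma 1.

Before erasure, different coordinates and the two copies are independent. Consider the deviations in part 1), together with

$$\langle G_j^\circ,G_j'^\circ\rangle-\|V_j\|^2,\qquad \|G_j^\circ\|^2-\mathbb E\|G_j^\circ\|^2,\qquad \|G_j'^\circ\|^2-\mathbb E\|G_j'^\circ\|^2.$$

In a filter step, every signal coordinate lies in $[0,M/\sqrt b]$. Each deviation therefore has mean square at most $CM^4/b$. In a report step, the signals and $V_j$ are bounded by $C\rho^{-8}$, and the signals have variance at most $C\rho^{-16}/b$. In both cases, every mean square is at most $C\rho^{-32}/b$. All deviations are thus at most $\rho^3$, except with probability $CJ\rho^{-38}/b\le\rho^6$.

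This proves part 1). Expanding (5) proves part 3), where $\Gamma_j>0$ gives $\|V_j\|^2\le3+\rho^3$. For part 4), Lemma 2 gives $\|G_j^\circ\|^2\le100\|V_j\|^2/\kappa+1$ in filter steps, and likewise for the second copy. The same bound is immediate in report steps. When $\|V_j\|\le1$, both arguments of $\chi$ therefore lie in $[-2,2]$. ∎

*Proof of Lemma 4:* For a typical example, the error terms in Lemma 3-3) sum to $O(J\rho^3)=o(\rho)$.

*Report steps.* Suppose that $j$ is the first report step with $|y_j-V_j|>1/16$. By induction using Lemma 3, all earlier residuals of a typical example have absolute value at most $1/8$. Moreover, $|V_j|\le1$. This holds because $V_j=\bar h_k/M$ at the first report step of a round, and $V_j=2(V_{j-1}-y_{j-1})$ at the others.

Hence $\Gamma_j=1$ and $\sum_lX_l\ge1/256-o(\rho)$ for every typical example. This contradicts cheapness. No such $j$ exists, and the same induction completes part 1).

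*Filter steps.* Suppose that a round has total filter error $\sum_j\|y_j-V_j\|^2>8\eta$. Consider its filter steps up to the first at which the partial sum exceeds $8\eta$. Each call to FILTER starts with $\|V_j\|\le1$. Within a call,

$$|V_{j+1,a}|=2\zeta(\sqrt b\,y_{j,a})|V_{j,a}|\le\frac1{2\sqrt b}+2|y_{j,a}-V_{j,a}|.\tag{13}$$

Thus $\|y_j-V_j\|\le1/4$ implies $\|V_{j+1}\|\le1$. All the steps considered have $\Gamma_j=1$, so the round contributes at least $8\eta\rho$, up to the error terms. More than $T/2$ such rounds would give $\sum_jX_j\ge4\eta\rho T-o(\rho)$, again contradicting cheapness.

It remains to prove (8) for a round with total filter error at most $8\eta$. The calculation in (13) also applies to the returned weights, with $w_a\mu_a/(8\sqrt b)$ on the left. This gives the second inequality in (8).

Call coordinate $a$ *clean* if $|y_{j,a}-V_{j,a}|\le1/(16\sqrt b)$ at every filter step of the round. At least a fraction $1-256\cdot8\eta\ge1/2$ of the coordinates are clean. For a clean coordinate, each call to FILTER returns $w_a\mu_a\le8$ by (13), and returns $w_a=1$ if $\mu_a\le1$. By Lemma 2,

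$$q_a\le1\ \Longrightarrow\ w_a=1,\qquad\quad q_a\ge e^6\ \Longrightarrow\ w_a\le0.1.$$

Regularity of $\theta$ gives $|\log q_a|\le R=4\sigma$ initially. Assume that $|\log q_a|\le4\sigma$ before a pass of the while loop. There are three cases.

- If $\log q_a\ge\sigma$, the new value lies in $[0,3.2\sigma]$.
- If $\log q_a\le0$, the new value lies in $[-3\sigma,\sigma]$.
- Otherwise, the new value has absolute value at most $2\sigma$.

The bound $|\log q_a|\le4\sigma$ is therefore preserved. After the final rescaling, $q_a\in[e^{-48},1]$, so $w_a=1$ and $\mu_a\ge e^{-48}/5$. Thus $\bar h_k\ge e^{-48}/10$. ∎

## Appendix C: Proof of Lemma 6

By periodicity, take $t\in[0,3\Pi]$. Whenever $X_j$ occurs in (7) with a nonzero coefficient, $\lambda(t)\ge B^j$. On $\mathcal N$, this gives $\|y_l\|\le3$ for $l\le j$. Blocks that do not occur in (7) may be set to zero when applying Lemmas 1 and 3.

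Lemma 1 and a geometric sum over $j$ now prove (11), since at most one factor $\alpha(t-2j\ell)$ is changing at any time. Lemma 3 gives $\bar g\ge-6\gamma\Pi-o(\rho)\ge-\rho T$.

To verify descent, take $u^*=\bar u$ unless stated otherwise.

*Case 1: $t\in[2j\ell,(2j+1)\ell]$ with $1\le j\le J$.* Here $\lambda=B^j$. If $\|V_j\|\le2$, replace block $j$ of $u^*$ by $B^{-j}V_j$. Then $\lambda\|u^*-u\|\le6$.

Differentiate the argument of $\tanh$ along $(1,u^*-u)$. By Lemma 1, the blocks before $j$ contribute $O(\rho^5)$. For a typical example with $\Gamma_j>0$, time and block $j$ together contribute

$$c_j\Gamma_j(\alpha'-2\alpha)\|y_j-V_j\|^2+O(\rho^3)\le C\rho^2,$$

by Lemma 3 and (6). If $\Gamma_j=0$, they contribute zero. We have $0\le\tanh'\le1$, and atypical examples contribute $O(\rho^5)$ in expectation. The directional derivative of $\bar g$ is therefore at most $-2\gamma+C\rho^2\le-\gamma$.

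*Case 2: $t\in[(2j+1)\ell,(2j+2)\ell]$ with $1\le j\le J$.* No factor $\alpha$ is changing. For a typical example, block $j$ contributes

$$2c_j\Gamma_j\langle y_j-V_j,\bar y_j-y_j\rangle+O(\rho^3)\le C\rho^3,$$

because $\|V_j\|\le2$ whenever $\Gamma_j>0$. The remaining terms are bounded as in Case 1.

*Case 3: $t\in[\Pi,2\Pi]$.* Here $\lambda=B^{J+1}$, so $u\in\mathcal U^+$ and the motion in $u$ contributes $O(1/B)$. Unless $u$ is cheap,

$$\partial_t\bar g=-2\gamma+\beta'(t)\Big(\eta\rho T-\mathbb E\tanh\sum_jX_j\Big)\le-2\gamma.$$

*Case 4: $t\in[0,2\ell]\cup[2\Pi,3\Pi]$.* Here $g$ does not depend on $u$, and $\partial_tg=-2\gamma$. ∎

## Appendix D: Proof of Lemma 7

*Step 1 (Features).* By [20], there is a multiset $\Omega\subset\{\pm1\}^N$ of size $O(N^3)$ whose uniform distribution has unbiased, six-wise independent coordinates. Identify $\mathbb C$ with $\mathbb R^2$, and set

$$\Psi(u)=|\Omega|^{-1/2}\big(e^{\mathrm i\langle\omega,u\rangle}\big)_{\omega\in\Omega}.$$

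Then $\|\Psi\|=1$ and $D\Psi$ is an isometry. Moments of $\langle\omega,e\rangle$ up to order six equal those of a Rademacher sum, so $\|D^m\Psi\|\le C$ for $m\le3$. The inequality $2(1-\cos s)\ge s^2-s^4/12$ gives

$$\|\Psi(u)-\Psi(u')\|^2\ge\tfrac12\|u-u'\|^2\qquad\text{if }\|u-u'\|\le1.$$

Define

$$\Phi_t(u)=\Big(u,\ \big(\mathsf s(\log_2\lambda(t)-i+1)\,\Psi(2^iu)\big)_{1\le i\le\lceil\log_2B^{J+1}\rceil}\Big).$$

Our ambient points are $x=(t,x')$, where $x'$ lies in the target space of $\Phi_t$. The dimension is $d_0=O(N^3J\log B)\le\rho^{-160}$.

Level $i$ has full weight when $2^i\le\lambda$ and zero weight when $2^i\ge2\lambda$. At most one weight is changing at any time. Consequently,

$$\|\partial_t^iD_u^m\Phi\|\le C\lambda^m\quad(1\le i+m\le3),\qquad \|D_u\Phi\,e\|\ge\tfrac12\lambda\|e\|,\tag{14}$$

$$\|\Phi_t(u)-\Phi_t(u')\|\ge\tfrac13\min\{\lambda\|u-u'\|,1\}.\tag{15}$$

For (15), use the finest level of full weight with $2^i\|u-u'\|\le1$. If there is none, use the linear coordinate.

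*Step 2 (Decoding).* Fix a small constant $r_0>0$, and suppose that $x'$ is at distance less than $r_0$ from $\Phi_t(\mathbb R^N)$. By (15), any two parameters whose images are within $r_0$ of $x'$ differ by at most $6r_0/\lambda$. On the segment between them, (14) shows that the Hessian $H$ of $u\mapsto\frac12\|x'-\Phi_t(u)\|^2$ satisfies

$$\lambda^2I/8\preceq H\preceq C\lambda^2I.$$

The nearest point therefore has a unique parameter $u=u(x)$. The implicit function theorem and (14) give

$$\|Du\|,\ \|D^2u\|\le C/\lambda,\qquad D_{x'}u=H^{-1}D_u\Phi^\top.\tag{16}$$

Put $x^\perp=x'-\Phi_t(u)$ and

$$Q(x)=\|x^\perp\|^2+\lambda^2\|u-\bar u\|^2.$$

Let $\mathcal T=\{Q<r_0^2\}$ and $\operatorname{dec}(x)=(t,u(x))\in\mathcal N$. By (11) and (16), the functions $Q$ and $g\circ\operatorname{dec}$ have bounded, locally $C$-Lipschitz gradients on $\mathcal T$. Moreover,

$$\nabla_{x'}Q=2x^\perp+2\lambda^2D_u\Phi\,H^{-1}(u-\bar u).$$

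The two terms are orthogonal, so

$$\|\nabla_{x'}Q\|\ge c\sqrt Q.\tag{17}$$

Any direction $(1,\dot u)$ with $\lambda\|\dot u\|\le6$ has a *lift* $e=(1,\partial_t\Phi+D_u\Phi\,e')$ satisfying $Du[e]=\dot u$ and $\|e\|\le C$. Indeed, one can solve for $e'$ because $H^{-1}D_u\Phi^\top D_u\Phi$ has a bounded inverse. Along a lift, the derivative of $\|x^\perp\|^2$ vanishes. Hence

$$DQ[e]=2\lambda\lambda'\|u-\bar u\|^2+2\lambda^2\langle u-\bar u,\dot u\rangle.\tag{18}$$

*Step 3 (The loss).* Let $q_0=r_0^2/4$. Choose a smooth cutoff $\chi_1$ with values in $[0,1]$, equal to one below $q_0$ and to zero above $2q_0$. Choose a smooth nondecreasing $W$ that is the identity on $[0,2q_0]$ and is constant above $3q_0$. Set

$$A_0(x)=c_1\gamma\big(\sqrt{1+\|x\|^2}-1\big)+KW(Q),\qquad A_1(x)=\chi_1(Q),$$

where $K$ is a large constant and $c_1$ is a small one. Extend $W(Q)$ and $\chi_1(Q)$ by their constant values outside $\mathcal T$. The set $\{Q\le3q_0\}$ is closed and lies inside the open set $\mathcal T$, so the derivative bounds hold globally. Since $Q(0)=0$ and $g(0,0;z)=0$, parts 1) and 2) follow.

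*Step 4 (Gradient lower bounds).* We consider four regions.

- *$Q\le q_0$ and $\operatorname{dec}(x)$ is a descent point.* Lift $\dot u=u^*-u$. Convexity of $\mathcal U$ gives $\langle u-\bar u,\dot u\rangle\le-\|u-\bar u\|^2$. Since $|\lambda'|\le\lambda$, (18) gives $DQ[e]\le0$. Thus $D\tilde F[e]\le Cc_1\gamma-\gamma\le-\gamma/2$.

- *$q_0\le Q\le2q_0$.* Here $\nabla_{x'}\tilde F=(K+\chi_1'\bar g)\nabla_{x'}Q+O(1)$. By (17), its norm is at least one for large $K$.

- *$x\notin\{Q<2q_0\}$ and $|t|\le\ell$.* Here $\tilde F=A_0$ and $\Phi_t(u)=(u,0)$, so $Q$ is the squared distance from $x'$ to the convex set $\mathcal U\times\{0\}$. That set contains zero. Hence $\|x\|\ge\sqrt{2q_0}$ and $\langle\nabla W(Q),x\rangle\ge0$. The radial derivative of $\tilde F$ is at least $c\gamma$.

- *$x\notin\{Q<2q_0\}$ and $|t|\ge\ell$.* Outside $\mathcal T$, only the first term of $A_0$ varies, and its gradient has norm at least $c\gamma$. Inside $\mathcal T$, lift $\dot u=-(\lambda'/\lambda)(u-\bar u)$, so that $DQ[e]=0$. The quantity $\|\Phi_t(u)\|^2$ equals $\|u\|^2$ plus the sum of the squared level weights. It follows that $\langle x,e\rangle=t+O(1)$. Also $\|x\|\le C|t|$, because $\log\lambda(t)\le|t|$. Therefore $|D\tilde F[e]|\ge c\gamma$.

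After decreasing $c$, the only points with $\|\nabla\tilde F\|\le c\gamma$ have $Q\le q_0$ and do not decode to a descent point. This proves part 3). ∎
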